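# The efficiency bound per unit time in asynchronous stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged asynchronous stochastic gradient descent has the best possible asymptotic constant per sample. We determine the best constant per unit of computation time when the cost of a gradient depends on the sample and computations may be watched, paused or abandoned. For smooth, strongly convex problems on a fixed number of identical processors, we prove a local asymptotic minimax lower bound for quadratic loss. It holds for all procedures and is given by an explicit integral of the value of an optimal stopping problem. Under a moment condition, an asynchronous gradient method attains the bound without knowing the distribution. When the mean computation time is finite, the formula gives a necessary and sufficient condition for finishing every computation to be optimal. The loss from doing so can be arbitrarily large, even with bounded delays. Unlike in the per-sample theory, there may be no procedure that is optimal for all quadratic losses at once. Under the same moment condition, the worst-case price of using one procedure for all of them is exactly the dimension.

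## 1 Introduction

Consider the problem

$$\text{minimize}\quad f(x)=\mathbb E_P[F(x;W)],\qquad x\in\mathbb R^d, \tag{1}$$

where each $F(\cdot;\omega)$ is convex. Suppose that $m$ processors have until time $t$ to estimate the minimizer $x^\star$. Duchi, Chaturapruek and Ré [5] analyze a version of Hogwild! [16] in which every processor repeats three steps without waiting for the others:

1. Read the shared vector $x$.
2. Draw $W\sim P$ and compute $g=\nabla F(x;W)$.
3. Subtract a small multiple of $g$ from the shared vector.

Write $H=\nabla^2f(x^\star)$ and $\Sigma=\operatorname{Cov}(\nabla F(x^\star;W))$. Under conditions on smoothness and delays, they show that the average of the first $n$ vectors read is asymptotically normal with covariance $H^{-1}\Sigma H^{-1}/n$. By the Hájek–Le Cam theory, this constant cannot be improved when effort is counted in samples.

The purpose of asynchrony, however, is to save time. If step 2 takes time $T=T(W)$, the method processes about $mt/\mathbb E[T]$ samples by the deadline. Its asymptotic squared error, multiplied by $mt$, is therefore

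$$\mathbb E[T]\,\operatorname{tr}(H^{-1}\Sigma H^{-1}). \tag{2}$$

The classical lower bound does not show that (2) is optimal. A procedure can decide which computations deserve more time, and it can learn from computations that it never finishes. We determine exactly how far (2) can be lowered.

### 1.1 Main results and outline

Let $\psi=H^{-1}\nabla F(x^\star;W)$, and let $\psi_j$ be its conditional mean after $j$ units of work on $W$. Suppose that work on this one sample is charged at rate $\lambda$ and may end at any stopping time $\sigma$. Define

$$\Phi(\lambda)=\inf_{0\le\sigma\le T}\mathbb E\big[\|\psi-\psi_\sigma\|^2+\lambda\sigma\big],
\qquad
V^\star=\Big(\frac14\int_0^\infty\Phi(\lambda)\,\lambda^{-3/2}\,d\lambda\Big)^2. \tag{3}$$

Our results concern strongly convex objectives whose losses have Lipschitz gradients and Hessians, with square-integrable constants. The number of processors is fixed, and only gradient computation is charged.

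Theorem 1 shows that no procedure has local asymptotic risk below $V^\star$. Theorem 2 shows that, under a further moment condition, one procedure attains $V^\star$ at every $P$. Corollary 1 characterizes when $V^\star$ equals (2). In sparse least squares, for example, (2) is exactly optimal for unnormalized rows but can be too large by a factor of order $\sqrt d$ for normalized rows. Theorem 3 gives the sharp price of serving all quadratic losses with one estimator.

Section 2 states these results and gives the examples. Section 3 contains the proofs, with one technical lemma deferred to the appendix.

### 1.2 Related work

The per-sample efficiency of averaging goes back to Polyak and Juditsky [17]. Duchi and Ruan [6] give local minimax bounds for stochastic optimization using tilted distributions, as we do.

Time complexity has been studied for worst-case classes and up to constant factors. Tyurin and Richtárik [21] treat fixed worker speeds. Maranjyan, Shaikh Omar and Richtárik [14] use timeouts for random worker times and show that the gain can be unbounded, as it can be for restarts of Las Vegas algorithms [13]. Dahan et al. [4] give convergence rates under data-dependent delays. To our knowledge, the exact constant per unit time for a given instance has not been determined before.

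Our upper bound uses known ingredients. The product of cost and variance is the efficiency criterion of Glynn and Whitt [8]. Our gradient estimate is a randomly truncated telescoping sum, as in Rhee and Glynn [18], with the augmentation of Robins, Rotnitzky and Zhao [20]. Beatson and Adams [2] use such sums in gradient methods. For a fixed sequence of stages with deterministic costs, Rhee and Glynn and Kahalé [10] optimize the truncation law. Kahalé's convex hull formula is the corresponding special case of the optimization in our Lemma 1. These results establish optimality within a family of unbiased estimators. Theorem 1 covers biased estimators and arbitrary adaptive schedules.

The closest lower bounds concern adaptive experiments. Armstrong [1] proves efficiency bounds under cost constraints, with one assignment decision per unit, using a submodel that equalizes information per unit cost. Li and Simchi-Levi [12] reduce sequential designs to their average propensities. Our proof develops both ideas for computations with arbitrarily many random stages, which may be interleaved.

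**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, $y^{\otimes2}=yy^\top$, and $\preceq$ is the semidefinite order. For a function $a$ on a countable set, $a(\mathcal S)=\sum_{u\in\mathcal S}a(u)$. We set $0/0=0$.

## 2 Main results

Time is measured in integer ticks. A *job* is the computation for one fresh sample $W\sim P$, and it takes $T(W)\in\{1,2,\dots\}$ ticks. Each tick before the last produces a *report*, which is a measurable function of $W$ with values in a fixed countable alphabet. A report might give the size of the sample or a partial result, or it might be blank. The last tick reveals $W$.

For $j<T$, the *state* $u_j$ of the job is the string of its first $j$ reports, with $u_0=\varnothing$. Let
$$\Omega_u=\{T>|u|,\ u_{|u|}=u\}$$
be the event that a job passes through state $u$. The information available after $j$ ticks is the $\sigma$-field $\mathcal G_j$ generated by the events $\Omega_u$ with $|u|=j$ and all measurable subsets of $\{T\le j\}$. Stopping times refer to this filtration.

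A *procedure* specifies what to do for each deadline $t$. In every tick, each of the $m$ processors may advance one job, new or old, and distinct processors work on distinct jobs. These choices and the output $\hat x_t$ may depend on everything observed and on an independent random seed. All other operations are free. A procedure is *non-preemptive* if each processor stays with its job until the job finishes or the run ends.

We normalize $F(0;\omega)=0$, which changes no gradient.

**Assumption A.** Each $F(\cdot;\omega)$ is convex and twice differentiable. There is a function $B(\omega)\ge1$ with $\mathbb E[B^2]<\infty$ such that, for all $x,y,\omega$,
$$\|\nabla F(0;\omega)\|\le B,\qquad \|\nabla^2F(x;\omega)\|\le B,\qquad \|\nabla^2F(x;\omega)-\nabla^2F(y;\omega)\|\le B\|x-y\|.$$
The function $f$ is strongly convex, and $\Sigma\succ0$.

This asks for more smoothness than [5]. It ensures that the problem remains smooth and strongly convex when $P$ is perturbed. The upper bounds need one more condition.

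**Assumption B.** For a known $\eta\in[0,\frac12]$, the variable $\Xi=T^{1-\eta}+T^\eta B^2$ satisfies $\mathbb E[\Xi^{1+\delta}]<\infty$ for some $\delta>0$.

When $\eta>0$, this allows $\mathbb E[T]=\infty$.

Fix a nonzero matrix $A\in\mathbb R^{d\times d}$, which defines the loss. From now on,
$$\psi=AH^{-1}\nabla F(x^\star;W),\qquad \psi_j=\mathbb E[\psi\mid\mathcal G_j],\qquad v=\mathbb E\|\psi\|^2>0,$$
and $V^\star=V^\star(P,A)$ is given by (3).

Let $\mathcal N(P,\epsilon)=\{Q:|dQ/dP-1|\le\epsilon\}$, and let $x_Q^\star$ be the minimizer under $Q$. The truncated risk and the local asymptotic risk of a procedure are
$$R_t(Q,b)=\mathbb E_Q\min\{mt\|A(\hat x_t-x_Q^\star)\|^2,b\},$$
$$\underline R(P,A)=\sup_{h,b<\infty}\ \liminf_{t\to\infty}\ \sup_{Q\in\mathcal N(P,h/\sqrt{mt})}R_t(Q,b).$$
We define $\overline R(P,A)$ in the same way with $\limsup$.

### 2.1 The efficiency bound

**Theorem 1.** *Let Assumption A hold. Every procedure satisfies*
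$$\underline R(P,A)\ge V^\star(P,A).$$
*Every non-preemptive procedure satisfies $\underline R(P,A)\ge v\,\mathbb E[T]$. The right-hand sides may be infinite.*

**Theorem 2.** *Fix $A$ and $\eta$. There is a procedure, not depending on $P$, such that for every $P$ satisfying Assumptions A and B,*
$$\overline R(P,A)=V^\star(P,A)<\infty.$$
*It uses only the reports and one gradient from each finished job. If $\eta=0$, there is likewise a non-preemptive procedure with $\overline R(P,A)=v\,\mathbb E[T]$.*

After a short pilot phase, the optimal procedure runs steps 1–3 of the introduction with a modified second step. A job is abandoned at random according to its state, and its observed progress is reweighted to keep the gradient unbiased.

The theorems identify when finishing every job is optimal. This happens exactly when no stopping rule obtains a larger share of the variance than its share of the time.

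**Corollary 1.** *Under Assumption A, $v\le V^\star\le v\,\mathbb E[T]$. If $\mathbb E[T]<\infty$, then $V^\star=v\,\mathbb E[T]$ if and only if*
$$\frac{\mathbb E\|\psi_\sigma\|^2}{v}\le\frac{\mathbb E[\sigma]}{\mathbb E[T]}\qquad\text{for all stopping times }\sigma\le T. \tag{4}$$

*Proof.* Direct integration gives
$$\frac14\int_0^\infty\min\{y,c\lambda\}\,\lambda^{-3/2}\,d\lambda=\sqrt{cy}\qquad(c,y\ge0). \tag{5}$$
Since $\mathcal G_0$ is trivial, a stopping time is either identically zero or at least one. Together with the choices $\sigma=0$ and $\sigma=T$, this gives
$$\min\{v,\lambda\}\le\Phi(\lambda)\le\min\{v,\lambda\mathbb E[T]\}.$$
The first claim follows from (5).

The function $\Phi$ is concave, hence continuous on $(0,\infty)$. Thus $V^\star=v\mathbb E[T]$ exactly when the upper bound on $\Phi$ is an equality for all $\lambda$. Equality at $\lambda=v/\mathbb E[T]$ implies (4), because $\mathbb E\|\psi-\psi_\sigma\|^2=v-\mathbb E\|\psi_\sigma\|^2$. Conversely, assume (4) and put $y=\mathbb E[\sigma]/\mathbb E[T]\in[0,1]$. The objective in (3) is then at least $(1-y)v+y\lambda\mathbb E[T]\ge\min\{v,\lambda\mathbb E[T]\}$. ∎

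### 2.2 Examples

Consider least squares, with loss $\frac12(\langle\phi,x\rangle-y)^2$ and $A=I$. Let $y=\langle\phi,x^\star\rangle+\varepsilon$, where $\varepsilon$ is independent standard normal noise. The row $\phi$ has a random number $T\le d$ of nonzero entries, with uniformly random positions and signs. Each entry costs one tick, and all reports are blank.

The stopping times are then $T\wedge j$ for constants $j$. The matrix $H$ is a multiple of the identity, and symmetry gives $\psi_j=\psi\mathbf 1\{T\le j\}$.

**Unnormalized rows.** If the nonzero entries are $\pm1$, then $\mathbb E[\|\psi\|^2\mid T]$ is proportional to $T$. Condition (4) becomes $\mathbb E[T;T\le j]\le\mathbb E[T\wedge j]$, which always holds. The constant (2) is therefore optimal for every distribution of row lengths.

**Normalized rows.** If the nonzero entries are $\pm T^{-1/2}$, then $\mathbb E[\|\psi\|^2\mid T]=v$. Condition (4) becomes
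$$\mathbb E[T-j\mid T>j]\le\mathbb E[T]\quad\text{whenever }P(T>j)>0.$$
This is the "new better than used in expectation" property of reliability theory.

For a case where it fails, let $d\ge5$ and $\pi=(d-1)^{-1/2}$. Let $T=d$ with probability $\pi$ and $T=1$ otherwise. Only the stopping times $0$, $1$ and $T$ matter, and they give
$$\Phi(\lambda)=\min\{(1-\pi)v,\lambda\}+\min\{\pi v,\pi(d-1)\lambda\}.$$
By (5),
$$V^\star=(1+\sqrt{1-\pi})^2\,v<4v,\qquad\text{whereas}\qquad v\,\mathbb E[T]=(1+\sqrt{d-1})\,v.$$
Every non-preemptive procedure thus loses a factor of at least $\sqrt d/4$. The delays of steps 1–3 in this example are bounded by $md$, so it lies within the setting of [5].

### 2.3 Extension to several losses

Per sample, the single covariance $H^{-1}\Sigma H^{-1}$ is optimal for all $A$. Per unit time, different losses compete for the processors.

**Theorem 3.** *Let $\epsilon\in(0,1)$.*

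*(a) If $P$ satisfies Assumptions A and B, there is a procedure, depending on $P$ but not on $A$, with $\overline R(P,A)\le(d+\epsilon)V^\star(P,A)$ for all $A$.*

*(b) There is a problem satisfying both assumptions, with constant $T$, on which every procedure has $\overline R(P,A)\ge(d-\epsilon)V^\star(P,A)$ for some coordinate projection $A$.*

## 3 Proofs

We first give two dual descriptions of $J=\sqrt{V^\star}$. One supplies a perturbation of $P$ about which no schedule gains more than one unit of information per tick. The other supplies the probabilities with which the optimal method continues its jobs.

### 3.1 A duality lemma

Let $p(u)=P(\Omega_u)$, and let $\mathcal T$ be the tree of states with $p(u)>0$. A *subtree* is a subset closed under taking prefixes, possibly empty. A function on the tree is *nonincreasing* if it does not increase from a parent to a child.

For a mean-zero vector function $s\in L^2(P)$, put $s_j=\mathbb E[s\mid\mathcal G_j]$ and
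$$a_s(u)=\mathbb E\big[\|s_{|u|+1}-s_{|u|}\|^2;\Omega_u\big].$$
We write $a=a_\psi$.

If $\sigma\le T$ is a stopping time, then $\{\sigma>j\}$ is a union of events $\Omega_u$ with $|u|=j$. Stopping times therefore correspond to subtrees $\mathcal S$, consisting of the states at which work continues. By orthogonality of martingale increments,
$$\mathbb E[\sigma]=p(\mathcal S),\qquad \mathbb E\|s_\sigma\|^2=a_s(\mathcal S),\qquad
\Phi(\lambda)=\inf_{\mathcal S}\{a(\mathcal T\setminus\mathcal S)+\lambda p(\mathcal S)\}. \tag{6}$$

**Lemma 1.** *(a) For every $J'<J$ there is a bounded, mean-zero, $\mathbb R^d$-valued function $s$ with $\mathbb E\langle s,\psi\rangle>J'$ and*
$$\mathbb E\|s_\sigma\|^2\le\mathbb E[\sigma]\qquad\text{for all stopping times }\sigma\le T. \tag{7}$$

*(b) If $J<\infty$, there is a nonincreasing $q:\mathcal T\to[0,\infty)$ with $\sum_up(u)q(u)\le J$ and $\sum_ua(u)/q(u)\le J$.*

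*Proof.* Let $\mathcal U$ be a finite nonempty subtree. Let $\rho$ minimize $\sum_{\mathcal U}p\,(\rho-a/p)^2$ over nonincreasing functions on $\mathcal U$. This is an order-restricted regression [19], and $\rho$ plays the role of the prevailing charge in Weber's proof of the Gittins index theorem [22].

Let $\mathcal L_c=\{\rho=c\}$ be a nonempty level set and $\mathcal S$ any subtree. For small $\epsilon>0$, the functions $\rho+\epsilon\mathbf 1_{\mathcal S\cap\mathcal L_c}$ and $\rho\pm\epsilon\mathbf 1_{\mathcal L_c}$ are nonincreasing. Optimality of $\rho$ gives
$$a(\mathcal S\cap\mathcal L_c)\le c\,p(\mathcal S\cap\mathcal L_c),\qquad a(\mathcal L_c)=c\,p(\mathcal L_c). \tag{8}$$
In particular $0\le\rho\le\rho(\varnothing)\le v$, since $p(\varnothing)=1$.

Define $\Phi_{\mathcal U}$ as in (6), with $\mathcal U$ in place of $\mathcal T$. By (8),
$$a(\mathcal L_c\setminus\mathcal S)+\lambda p(\mathcal L_c\cap\mathcal S)\ge\min\{c,\lambda\}\,p(\mathcal L_c),$$
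with equality for every $c$ when $\mathcal S=\{\rho>\lambda\}$. Hence $\Phi_{\mathcal U}(\lambda)=\sum_{\mathcal U}p\min\{\rho,\lambda\}$. Equations (5) and (8) now give
$$J_{\mathcal U}:=\frac14\int_0^\infty\Phi_{\mathcal U}(\lambda)\lambda^{-3/2}d\lambda=\sum_{\mathcal U}p\sqrt\rho=\sum_{\mathcal U}\frac a{\sqrt\rho}. \tag{9}$$
The function $\Phi_{\mathcal U}$ increases with $\mathcal U$, and $\Phi_{\mathcal U}\le\Phi\le\Phi_{\mathcal U}+a(\mathcal T\setminus\mathcal U)$. By monotone convergence, $J_{\mathcal U}\uparrow J$ as $\mathcal U\uparrow\mathcal T$.

For (a), choose $\mathcal U$ with $J_{\mathcal U}>J'$ and set
$$s'=\sum_{u\in\mathcal U:\ \rho(u)>0}\rho(u)^{-1/2}\,\mathbf 1_{\Omega_u}\,(\psi_{|u|+1}-\psi_{|u|}).$$
Then $\mathbb E\langle s',\psi\rangle=J_{\mathcal U}$ by (9). By (8), $a_{s'}(\mathcal S)=\sum_{c>0}a(\mathcal S\cap\mathcal L_c)/c\le p(\mathcal S)$.

Take a bounded, mean-zero $s''$ within $\epsilon$ of $s'$ in $L^2$. A nonzero stopping time has $\mathbb E[\sigma]\ge1$, so
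$$(\mathbb E\|s''_\sigma\|^2)^{1/2}\le(\mathbb E[\sigma])^{1/2}+\epsilon\le(1+\epsilon)(\mathbb E[\sigma])^{1/2}.$$
For small $\epsilon$, the function $s=s''/(1+\epsilon)$ has the required properties.

For (b), let $\mathcal U\uparrow\mathcal T$ along a subsequence on which $\sqrt\rho$ converges at every state. Call the limit $q$, and apply Fatou's lemma to both sums in (9). ∎

### 3.2 Proof of Theorem 1

Put $N=mt$. Listing the processors in order within each tick turns any procedure into a sequence of at most $N$ steps, each advancing one job. Let $W_1,\dots,W_N$ be independent samples, assigned to jobs in order of starting. Let $\mathcal H$ be generated by the seed and all observations.

**Lemma 2.** *Let the samples have any distribution $Q$, and take all expectations under $Q$. Let $s$ be bounded with mean zero, and put $M=\mathbb E[\sum_{i\le N}s(W_i)\mid\mathcal H]$.*

*(a) If $\mathbb E\|s_\sigma\|^2\le\beta\,\mathbb E[\sigma]$ for all stopping times $\sigma\le T$, then $\mathbb E\|M\|^2\le\beta N$.*

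*(b) For a non-preemptive procedure and any integer $j\ge1$, we have $\mathbb E\|M\|^2\le(N+mj)\,\mathbb E\|s\|^2/\mathbb E[T\wedge j]$.*

*Proof.* Define $p$ and $a_s$ under $Q$. Given the seed and the first $l$ steps, the samples are independent, finished samples are known, and a job in state $u$ has law $Q(\cdot\mid\Omega_u)$. This follows by induction on $l$: the next job is determined by the past, and the next observation concerns that job alone.

Thus $M$ is the final value of a martingale that starts at zero. A step that advances a job from state $u$ has conditional squared increment $a_s(u)/p(u)$. Let $n(u)$ be the expected number of such steps, and put $z(u)=n(u)/p(u)$. Then
$$\mathbb E\|M\|^2=\sum_uz(u)a_s(u),\qquad \sum_uz(u)p(u)\le N.$$

A step from $u$ leads to its child $u'$ with conditional probability $p(u')/p(u)$. Each step from $u'$ requires its own earlier arrival at $u'$. Hence $n(u')\le n(u)p(u')/p(u)$, so $z$ is nonincreasing. Every set $\{z>y\}$ is therefore a subtree, and (6) gives
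$$\sum_uz\,a_s=\int_0^\infty a_s(\{z>y\})\,dy\le\beta\int_0^\infty p(\{z>y\})\,dy\le\beta N.$$
This proves (a).

For (b), the bound $z\le z(\varnothing)$ gives $\mathbb E\|M\|^2\le n(\varnothing)\mathbb E\|s\|^2$. At most $m$ started jobs are unfinished, so the sum of $T(W_i)\wedge j$ over started jobs is at most $N+mj$. The event that job $i$ is started is independent of $W_i$. Taking expectations gives $n(\varnothing)\mathbb E[T\wedge j]\le N+mj$. ∎

We now use the van Trees argument [7]. Take $s$ from Lemma 1(a), fix $h>0$, and define
$$dP_\theta=(1+\langle\theta,s\rangle)\,dP,\qquad \|\theta\|\le h/\sqrt N.$$
For large $N$ these are distributions in $\mathcal N(P,\epsilon_N)$, where $\epsilon_N=h\|s\|_\infty/\sqrt N$.

The score of $P_\theta$ is $s^\theta=s/(1+\langle\theta,s\rangle)$. By Bayes' formula, its $P_\theta$-conditional mean given $\mathcal G_\sigma$ is $s_\sigma/(1+\langle\theta,s_\sigma\rangle)$, where $s_\sigma$ is computed under $P$. By (7), the second moment of this variable under $P_\theta$ is
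$$\mathbb E_P\frac{\|s_\sigma\|^2}{1+\langle\theta,s_\sigma\rangle}\le\frac{\mathbb E_P[\sigma]}{1-\epsilon_N}\le\frac{\mathbb E_\theta[\sigma]}{(1-\epsilon_N)^2}.$$
Lemma 2(a) shows that $M_\theta=\mathbb E_\theta[\sum_is^\theta(W_i)\mid\mathcal H]$ satisfies
$$\mathbb E_\theta\|M_\theta\|^2\le N/(1-\epsilon_N)^2. \tag{10}$$

Let $y(\theta)=Ax^\star_{P_\theta}$. Apply the implicit function theorem to $\mathbb E_P[(1+\langle\theta,s\rangle)\nabla F(x;W)]=0$. It shows that $y$ is continuously differentiable near zero, with
$$\operatorname{div}y(0)=-\mathbb E_P\langle\psi,s\rangle.$$
All the values $y(\theta)$ lie in a ball of radius $Ch/\sqrt N$ about $y(0)$. Let $\hat y$ be the projection of $A\hat x_t$ onto that ball. Then
$$N\|\hat y-y(\theta)\|^2\le\min\{N\|A\hat x_t-y(\theta)\|^2,\ 4C^2h^2\}. \tag{11}$$

Let $\varphi$ be a smooth density supported in the unit ball, with $I_\varphi=\int\|\nabla\varphi\|^2/\varphi<\infty$. Draw $\theta$ from its rescaling $\varphi_N$ to radius $h/\sqrt N$. Integrate by parts in $\theta$ against the joint density $\varphi_N(\theta)\prod_i(1+\langle\theta,s(W_i)\rangle)$, and then condition on $(\theta,\mathcal H)$. This gives
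$$\mathbb E\big\langle\hat y-y(\theta),\ M_\theta+\nabla\log\varphi_N(\theta)\big\rangle=\mathbb E[\operatorname{div}y(\theta)].$$
Since $\mathbb E[M_\theta\mid\theta]=0$, the Cauchy–Schwarz inequality yields
$$N\,\mathbb E\|\hat y-y(\theta)\|^2\ge\frac{(\mathbb E[\operatorname{div}y(\theta)])^2}{N^{-1}\mathbb E\|M_\theta\|^2+I_\varphi/h^2}. \tag{12}$$
Combining (10)–(12) and letting $t\to\infty$, we obtain
$$\underline R(P,A)\ge\frac{(\mathbb E_P\langle\psi,s\rangle)^2}{1+I_\varphi/h^2}.$$
Let $h\to\infty$ and then $J'\uparrow J$ to get the first claim.

For a non-preemptive procedure, repeat the argument with any bounded, mean-zero $s\ne0$, using Lemma 2(b) in place of (10). The result is
$$\underline R(P,A)\ge\mathbb E[T\wedge j]\,\frac{(\mathbb E\langle\psi,s\rangle)^2}{\mathbb E\|s\|^2}.$$
Let $s\to\psi$ in $L^2$ and $j\to\infty$. ∎

### 3.3 Proof of Theorem 2

**Outline of proof.** We define a countable family of rules for abandoning jobs and show that their constants approach $V^\star$. We then show that the asynchronous iteration achieves the constant of each rule, uniformly over suitable classes of distributions. Finally, a pilot phase selects the rule.

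**Designs.** A *design* $D=(w,\nu)$ assigns a weight $w(u)\ge1$ and a vector $\nu(u)\in\mathbb R^d$ to every finite string $u$, subject to three conditions:

- The weight does not decrease from parent to child, $w(\varnothing)=1$, and $\nu(\varnothing)=0$.
- For some integer $L\ge1$, we have $w(u)=L(|u|+1)^\eta$ except at finitely many strings, where $w$ is rational.
- The function $\nu$ has finite support and rational coordinates.

There are countably many designs $D_1,D_2,\dots$. We take $D_1$ to have $w(u)=(|u|+1)^\eta$ and $\nu=0$.

To run a job under $D$, draw an independent $U$ uniformly from $(0,1)$. Write $w_j=w(u_{j-1})$, and execute tick $j\le T$ exactly when $Uw_j\le1$. Let $\tau\ge1$ be the number of ticks executed, and put $Y_j=w_j\mathbf 1\{Uw_j\le1\}$. The job returns
$$G(x)=\sum_{j=1}^TY_j(\nu_j-\nu_{j-1}),\qquad \nu_j=\nu(u_j)\ \ (j<T),\qquad \nu_T=\nabla F(x;W).$$
Only executed ticks contribute, so $G(x)$ can be computed from what was observed.

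Set $Y_0=w_0=0$. Summation by parts gives
$$G(x)=\sum_{j\le T}(Y_j-Y_{j-1})(\nabla F(x;W)-\nu_{j-1}).$$
For $1\le i\le j\le T$ we have $\mathbb E[Y_j\mid W]=1$ and $\mathbb E[Y_iY_j\mid W]=w_i$. It follows that $\mathbb E[G(x)\mid W]=\nabla F(x;W)$, and that
$$\bar\tau_D:=\mathbb E[\tau]=\mathbb E\sum_{j\le T}\frac1{w_j},\qquad
\Gamma_D(x):=\mathbb E[G(x)^{\otimes2}]=\mathbb E\sum_{j\le T}(w_j-w_{j-1})(\nabla F(x;W)-\nu_{j-1})^{\otimes2}. \tag{13}$$
For a fixed design, $w_j$ is bounded above and below by constant multiples of $j^\eta$. For $x$ in a bounded set, both sums in (13), and the Lipschitz constant of the second, are therefore at most a constant times $\Xi$. Define
$$\mathsf C_D=\bar\tau_D\,H^{-1}\Gamma_D(x^\star)H^{-1},\qquad V_D(P)=\operatorname{tr}(A\mathsf C_DA^\top).$$

**Designs approach the bound.** Let $\Delta_j$ be the $j$th increment of the martingale $\mathbb E[H^{-1}\nabla F(x^\star;W)\mid\mathcal G_j]$. Put $\mathsf M(u)=\mathbb E[\Delta_{|u|+1}^{\otimes2};\Omega_u]$, so that $a(u)=\operatorname{tr}(A\mathsf M(u)A^\top)$.

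Let $\mathcal Z$ be the set of nonincreasing functions $z$ on $\mathcal T$ with
$$\sum_up(u)z(u)\le1,\qquad \inf_uz(u)(|u|+1)^\eta>0.$$
This set is convex, and it is nonempty because $\mathbb E[T^{1-\eta}]<\infty$. Put $\mathsf C(z)=\sum_u\mathsf M(u)/z(u)$.

**Lemma 3.** *Let Assumptions A and B hold. For every $z\in\mathcal Z$ and $\epsilon>0$, the matrix $\mathsf C(z)$ is finite and some design has $\mathsf C_D\preceq\mathsf C(z)+\epsilon I$. Moreover,*
$$\inf_DV_D(P)\le\inf_{z\in\mathcal Z}\operatorname{tr}(A\mathsf C(z)A^\top)\le V^\star(P,A).$$

*Proof.* Let $\nu^\star(u)=\mathbb E[\nabla F(x^\star;W)\mid\Omega_u]$, and note that $\nu^\star(\varnothing)=0$. By orthogonality,
$$H^{-1}\,\mathbb E\big[(\nabla F(x^\star;W)-\nu^\star(u))^{\otimes2};\Omega_u\big]\,H^{-1}$$
is the sum of $\mathsf M$ over $u$ and its descendants. Write $u^-$ for the parent of $u$. Splitting each term of (13) into variance and squared bias, and exchanging sums, gives
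$$H^{-1}\Gamma_D(x^\star)H^{-1}=\sum_uw(u)\mathsf M(u)+\sum_{u\ne\varnothing}p(u)\big(w(u)-w(u^-)\big)\big(H^{-1}(\nu(u)-\nu^\star(u))\big)^{\otimes2}. \tag{14}$$
The left side is finite for every design. Taking $D=D_1$ shows that $\sum_u(|u|+1)^\eta\mathsf M(u)$ is finite, and hence so is $\mathsf C(z)$.

For the weights of any design, the last series in (14) converges when $\nu=0$. It can therefore be made arbitrarily small by approximating $\nu^\star$ on finitely many states.

Now let $w^z=z(\varnothing)/z$, and choose an integer $L$ with $w^z(u)\le L(|u|+1)^\eta$. Take finite nonempty subtrees $\mathcal U_n\uparrow\mathcal T$. Set $w^n=\lfloor nw^z\rfloor/n$ on $\mathcal U_n$, and $w^n(u)=L(|u|+1)^\eta$ elsewhere. These are the weights of designs, and $w^z/2\le w^n\le L(|u|+1)^\eta$ on $\mathcal T$. Dominated convergence gives
$$\sum_u\frac{p(u)}{w^n(u)}\to\frac{\sum_up(u)z(u)}{z(\varnothing)}\le\frac1{z(\varnothing)},\qquad \sum_uw^n(u)\mathsf M(u)\to z(\varnothing)\,\mathsf C(z).$$
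With (14), this proves the first claim and the first inequality.

For the second inequality we may assume $J<\infty$, and we have $J>0$ by Corollary 1. Take $q$ from Lemma 1(b) and any $z_0\in\mathcal Z$. For $\epsilon\in(0,1)$, the function $z=(1-\epsilon)q/J+\epsilon z_0$ lies in $\mathcal Z$ and satisfies $\sum_ua/z\le J^2/(1-\epsilon)$. ∎

**The asynchronous iteration.** Given a design and a number $n$ of jobs, start the shared vector at zero and set $\alpha=n^{-3/4}$. Whenever a processor is free, it starts the next job $k\le n$ and reads the shared vector, which we call $x_k$. When that job finishes or is abandoned, the processor subtracts $\alpha G_k(x_k)$ from the shared vector. With $n_0=\lceil n^{7/8}\rceil$, the output is
$$\bar x_n=\frac1{n-n_0}\sum_{k=n_0+1}^nx_k.$$

For an integer $K\ge2$, let $\mathcal P_K$ consist of the distributions $Q$ whose objective is $1/K$-strongly convex and which satisfy $\mathbb E_Q[\Xi^{1+2/K}]\le K$. These classes increase with $K$, and $\|x_Q^\star\|\le K^2$ on $\mathcal P_K$. The next lemma is proved in Appendix A.

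**Lemma 4.** *Fix $K$ and $D$, and compute all quantities under $Q$.*

*(a) Uniformly over $Q\in\mathcal P_K$,*
$$\sqrt n\ \mathbb E\Big\|\bar x_n-x^\star+\frac{H^{-1}}{n-n_0}\sum_{k=n_0+1}^nG_k(x^\star)\Big\|\to0.$$

*(b) Fix $b<\infty$, $\epsilon\in(0,1)$ and a sequence $\delta_t\to0$. Give the iteration at least $t-t^{3/4}$ ticks, and output zero if $\bar x_n$ is not then available. Uniformly over $Q\in\mathcal P_K$ and integers $n$ with $|n\bar\tau_D/(mt)-(1-\epsilon)|\le\delta_t$,*
$$R_t(Q,b)\le V_D(Q)/(1-\epsilon)+o(1).$$

**Selecting the design.** For fixed $K$, let $n_1=\lceil\sqrt t\rceil$ and define a procedure $\Pi_K$ in four stages. The first three form the pilot and use $D_1$. Every stage uses fresh jobs.

1. Run the iteration for $n_1$ jobs and let all of them end. Project its output onto the ball of radius $K^2$ to obtain $\check x$.
2. Average $n_1$ copies of $G$ at each of the points $\check x$ and $\check x+n_1^{-1/4}e_l$, for $l\le d$. Estimate $H$ by forward differences.
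3. Run $n_1$ jobs at $\check x$. For each $i\le K$, estimate $\bar\tau_{D_i}$ and $\Gamma_{D_i}(\check x)$ by averaging the sums in (13), with weight $T^\eta$ for finished jobs and weight zero for the others.
4. Choose the design among $D_1,\dots,D_K$ with the smallest plug-in estimate of $V_D$. Run the iteration afresh with this design for $\lfloor(1-1/K)mt/\hat\tau\rfloor$ jobs, where $\hat\tau$ is its estimated mean time.

If a quantity is undefined or the deadline intervenes, output zero.

All the following estimates are uniform over $\mathcal P_K$. The pilot needs $O(\sqrt t)$ ticks in expectation, so it ends within $t^{3/4}$ ticks with probability tending to one. Lemma 4(a) shows that $\check x$ is consistent. The estimate of $H$ has error $O_P(n_1^{-1/4}+\|\check x-x^\star\|)$.

In stage 3, a job finishes with conditional probability $T^{-\eta}$, so the summands are unbiased given $\check x$. Their moments of order $1+1/K$ are at most a constant times
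$$\mathbb E[T^{\eta/K}\Xi^{1+1/K}]\le\mathbb E[\Xi^{1+2/K}]\le K.$$
The weak law of large numbers therefore holds uniformly. Since $\Gamma_D$ is Lipschitz on bounded sets, the estimates of $\bar\tau_{D_i}$ and $V_{D_i}$ are uniformly consistent for $i\le K$.

Apply Lemma 4(b) conditionally on the pilot. The loss is bounded, so the event that the pilot is slow or inaccurate contributes $o(1)$. Hence there are increasing integers $t_K$ such that, for all $t\ge t_K$ and $Q\in\mathcal P_K$, the procedure $\Pi_K$ satisfies
$$R_t(Q,K)\le\frac K{K-1}\min_{i\le K}V_{D_i}(Q)+\frac1K. \tag{15}$$
The final procedure uses $\Pi_K$ when $t_K\le t<t_{K+1}$. It does not depend on $P$.

Let $P$ satisfy Assumptions A and B. Since the losses are convex, $\mathcal N(P,\frac12)\subset\mathcal P_K$ for all large $K$. For $Q\in\mathcal N(P,\epsilon)$, the gradient of the $Q$-objective at $x_P^\star$ is $O(\epsilon)$, so $x_Q^\star-x_P^\star=O(\epsilon)$. Assumption A and (13) then give $V_D(Q)=V_D(P)+O(\epsilon)$ for each fixed $D$.

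Thus (15) implies $\overline R(P,A)\le\inf_DV_D(P)<\infty$. Lemma 3 and Theorem 1 show that $\overline R(P,A)=V^\star(P,A)$.

If $\eta=0$, the design $D_1$ finishes every job, returns $G=\nabla F$, and has $V_{D_1}=v\mathbb E[T]$. Always choosing $D_1$ in stage 4 proves the last claim. ∎

### 3.4 Proof of Theorem 3

For (a), we use the determinant argument of Kiefer and Wolfowitz [11]. The map $(y,z)\mapsto y^\top\mathsf C(z)y$ is jointly convex, because it is a sum of quadratic-over-linear functions. Hence
$$x^\top\mathsf C(z)^{-1}x=\sup_y\{2\langle x,y\rangle-y^\top\mathsf C(z)y\}$$
is concave in $z$ for every $x$.

Every $z\in\mathcal Z$ satisfies $z\le1$, so $\mathsf C(z)\succeq H^{-1}\Sigma H^{-1}\succ0$. The closure of $\{\mathsf C(z)^{-1}:z\in\mathcal Z\}$ is therefore compact. Let $\Theta\succ0$ maximize the determinant on it. By concavity and passage to the limit,
$$\det\big((1-\gamma)\Theta+\gamma\,\mathsf C(z)^{-1}\big)\le\det\Theta\qquad(z\in\mathcal Z,\ 0\le\gamma\le1).$$
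Differentiating at $\gamma=0$ gives $\operatorname{tr}(\Theta^{-1}\mathsf C(z)^{-1})\le d$, and so $\Theta^{-1}\preceq d\,\mathsf C(z)$.

By Lemma 3, $\operatorname{tr}(A\Theta^{-1}A^\top)\le dV^\star(P,A)$ for every $A$. The same lemma gives, for any $\epsilon'\in(0,1)$, a design with $\mathsf C_D\preceq(1+\epsilon')\Theta^{-1}$. Run it for $\lfloor(1-\epsilon')mt/\bar\tau_D(P)\rfloor$ jobs. Lemma 4(b) and the continuity of $\bar\tau_D$ and $V_D$ near $P$ give
$$\overline R(P,A)\le\frac{1+\epsilon'}{1-\epsilon'}\,d\,V^\star(P,A)\qquad\text{for all }A.$$
Taking $\epsilon'$ small proves (a).

For (b), let $W=(i,\varepsilon)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, with loss $\frac12\|x-\sqrt d\,\varepsilon e_i\|^2$. Then $H=\Sigma=I$. Let $T=\ell+1$ for an integer $\ell\ge1$. The first tick reports $i$, and the other reports are blank.

For $A=I$ we have $v=d$ and $\mathbb E\|\psi_\sigma\|^2/v=P(\sigma=T)\le\mathbb E[\sigma]/T$. Corollary 1 gives $V^\star(P,I)=d(\ell+1)$.

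For $A_l=e_le_l^\top$ we have $v=1$. Stopping after one tick unless $i=l$ determines $\psi$ exactly and takes $1+\ell/d$ ticks on average. Thus $V^\star(P,A_l)\le1+\ell/d$ by (5).

Truncation is subadditive, so Theorem 1 gives, for any procedure,
$$\sum_{l=1}^d\overline R(P,A_l)\ge\overline R(P,I)\ge d(\ell+1).$$
For some $l$, the ratio $\overline R(P,A_l)/V^\star(P,A_l)$ is therefore at least $(\ell+1)/(1+\ell/d)$. This tends to $d$ as $\ell\to\infty$. ∎

## 4 Discussion and conclusions

Under Assumptions A and B, the constant of [5], measured in time, can be improved by exactly the factor $v\mathbb E[T]/V^\star$. All of this gain comes from leaving computations unfinished. Once the right design is known, each processor can decide from its own job alone. Pausing jobs, moving them between processors and coordinating their schedules bring no further first-order benefit.

The model charges nothing for memory traffic or bookkeeping, and it assumes that running times and reports do not depend on the query point. Our adaptive procedure needs the deadline and enumerates designs, so it establishes attainability but gives no useful finite-time guarantee. Two questions remain open: how to learn the design efficiently, and what the exact constant is when $m$ grows with $t$.

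## Appendix A. Proof of Lemma 4

Put $\kappa=1/K$. Constants $C$ may depend on $K$, $D$, $m$, $d$, $\eta$ and $A$, but not on $Q\in\mathcal P_K$. On this class, $\nabla f$ and $\nabla^2f$ are $K$-Lipschitz.

**Moments.** Since $\tau^{1+\kappa}\le2\sum_{j\le\tau}j^\kappa$ and $\eta\le\frac12$,
$$\mathbb E[\tau^{1+\kappa}]\le C\,\mathbb E\sum_{j\le T}j^{\kappa-\eta}\le C\,\mathbb E[T^{1-\eta+\kappa}]\le C\,\mathbb E[\Xi^{1+2\kappa}]\le C. \tag{16}$$
We can write
$$G(x)=Y_T\nabla F(x;W)+\sum_{1\le j<T}(Y_j-Y_{j+1})\nu(u_j).$$
The last sum has norm at most $\sum_uw(u)\|\nu(u)\|$, which is finite. Thus $\tilde B=C(1+Y_TB)$ bounds both $\|G(0)\|$ and the Lipschitz constant of $G$. Also,
$$\mathbb E[(Y_TB)^{2+\kappa}]=\mathbb E[w_T^{1+\kappa}B^{2+\kappa}]\le C\,\mathbb E[\Xi^{1+\kappa}]\le C.$$
With $\gamma=\kappa/(2+\kappa)$, the inequalities of Hölder and Markov give
$$\mathbb E[\tilde B^2;\ m\tau>l]\le Cl^{-\gamma}\qquad(l\ge1). \tag{17}$$

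**The corrected sequence.** We compare the reads with a sequence containing all earlier updates, as in [3, 5, 9]. As in [15], we use the fact that few updates can be outstanding.

Let $g_k=G_k(x_k)$ and $\tilde x_k=-\alpha\sum_{i<k}g_i$. Let $\mathcal I_k$ be the set of earlier jobs not yet written when job $k$ starts. It is determined by $\tau_1,\dots,\tau_{k-1}$, so $x_k$ is a function of the pairs $(W_i,U_i)$ with $i<k$. We have
$$x_k-\tilde x_k=\alpha\sum_{i\in\mathcal I_k}g_i,\qquad |\mathcal I_k|<m.$$
At most $m$ jobs start in each tick, so $i\in\mathcal I_k$ implies $k-i<m\tau_i$.

Let $X=1+\max_{k\le n}\mathbb E\|x_k-x^\star\|^2$, which is finite by induction on $k$. We have $\|g_i\|\le\tilde B_i(1+\|x_i\|)$, and $(\tilde B_i,\tau_i)$ is independent of $x_i$. By (17), for $k\le n$,
$$\mathbb E\|x_k-\tilde x_k\|^2\le m\alpha^2\sum_{i<k}\mathbb E[\|g_i\|^2;\ m\tau_i>k-i]\le C\alpha^2n^{1-\gamma}X=Cn^{-1/2-\gamma}X. \tag{18}$$

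Put $y_k=\mathbb E\|\tilde x_k-x^\star\|^2$. Strong convexity, the Lipschitz bound on $\nabla f$ and Young's inequality give
$$\begin{aligned}
y_{k+1}&=y_k-2\alpha\,\mathbb E\langle\tilde x_k-x^\star,\nabla f(x_k)\rangle+\alpha^2\,\mathbb E\|g_k\|^2\\
&\le(1-\kappa\alpha)y_k+C\alpha\,\mathbb E\|x_k-\tilde x_k\|^2+C\alpha^2X.
\end{aligned}$$
Set $\epsilon_n=n^{-1/2-\gamma}+n^{-3/4}$, which is $o(n^{-1/2})$. Iterating the recursion gives
$$y_k\le Ce^{-\kappa\alpha(k-1)}+C\epsilon_nX\qquad(k\le n+1).$$
Together with (18), this implies $X\le C+C\epsilon_nX$, so $X\le C$ for large $n$. Since $\alpha n_0\ge n^{1/8}$, we conclude that
$$y_k\le C\epsilon_n\quad(n_0<k\le n+1),\qquad \mathbb E\|x_k-x^\star\|^2\le C\epsilon_n\quad(n_0<k\le n). \tag{19}$$

**Proof of (a).** Write $g_k=H(x_k-x^\star)+G_k(x^\star)+\zeta_k+r_k$, where
$$\zeta_k=G_k(x_k)-G_k(x^\star)-\nabla f(x_k),\qquad r_k=\nabla f(x_k)-H(x_k-x^\star).$$
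The $\zeta_k$ are martingale differences. For $n_0<k\le n$, (19) gives $\mathbb E\|\zeta_k\|^2\le C\epsilon_n$ and $\mathbb E\|r_k\|\le C\epsilon_n$. Over this range, $\sum_kg_k=(\tilde x_{n_0+1}-\tilde x_{n+1})/\alpha$. Therefore
$$\mathbb E\Big\|\sum_{k=n_0+1}^n\big(H(x_k-x^\star)+G_k(x^\star)\big)\Big\|\le C\big(n^{3/4}\sqrt{\epsilon_n}+\sqrt{n\epsilon_n}+n\epsilon_n\big)=o(\sqrt n).$$
Since $\|H^{-1}\|\le K$ and $n_0=o(n)$, this proves (a).

**Proof of (b).** The output is available as soon as job $n$ starts. All processors are busy with earlier jobs until then, so this takes at most $m^{-1}\sum_{k<n}\tau_k$ ticks. By (16) and the uniform weak law, this quantity is $(1-\epsilon)t+o_P(t)$. The probability of missing the deadline thus tends to zero uniformly.

The function $y\mapsto\min\{\|y\|^2,b\}$ is bounded and Lipschitz, and $mt/n$ is bounded. By (a), we may replace $\bar x_n-x^\star$ in the risk by the linear term, at a cost of $o(1)$. That term is an average of independent, mean-zero vectors. Dropping the truncation gives
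$$R_t(Q,b)\le\frac{mt}{n-n_0}\operatorname{tr}\big(AH^{-1}\Gamma_D(x^\star)H^{-1}A^\top\big)+o(1)=\frac{V_D(Q)}{1-\epsilon}+o(1).$$
∎
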